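# Affine Performative Prediction Is Hard on Every Convex Domain Far from an Ellipsoid

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, the data respond to the deployed model. Computing a performatively stable point is known to be PPAD-hard for affine distribution shifts on the hypercube, and for nonlinear shifts on every well-bounded convex domain. These statements cannot simply be merged, because affine shifts are tractable on ellipsoids. We determine how far they can be merged. Every well-bounded convex body at Banach–Mazur distance $D$ from the Euclidean ball encodes all instances of the PPAD-complete problem Pure-Circuit with $D^c$ nodes, where $c>0$ is an absolute constant. The encoding uses a quadratic loss, an affine shift, and inverse-polynomial accuracy. Conversely, there are bodies at distance $\Theta(D)$ on which the problem takes time $2^{O(D)}$, up to polynomial factors. Our reduction uses advice that depends only on the domain, and we show that oracle access to the domain cannot replace this advice unless PPAD is easy.

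## 1 Introduction

A predictive model can change the population whose behavior it predicts. Perdomo et al. (2020) describe this feedback by letting each model $x$ in a domain $\mathcal X\subset\mathbb R^d$ induce a distribution $\mathcal D(x)$. A model is *performatively stable* if it is optimal for the distribution it induces. Retraining finds such a model when a parameter $\rho$, which measures the strength of the feedback, is below $1$.

Anagnostides, Chauhan, Panageas, Sandholm, and Yan (2026) proved two hardness results just above this threshold. Their Theorem 3.4 uses only an affine shift and a quadratic loss, but takes $\mathcal X$ to be the hypercube. Their Theorem 3.12 and Corollary 3.13 cover every well-bounded domain, but use a nonlinear shift and exponentially small error.

When the shift is affine, all the nonlinearity must come from the domain, and some domains supply too little. Anagnostides, Panageas, and Yan (2026) showed that the affine problem is solvable in polynomial time on the Euclidean ball, and PPAD-complete on $\ell_p$ balls with $p\ne2$. This leads to our question:

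> *Does hardness under affine shifts require a specially structured domain, or is it enough that the domain is far from every ellipsoid?*

We measure this in the standard way.

**Definition 1.1.** The *Banach–Mazur distance* $\mathrm{bm}(\mathcal X)$ of a convex body from the ball is the least $D$ such that $\mathcal E\subseteq\mathcal X-x\subseteq D\mathcal E$ for some point $x$ and some origin-centered ellipsoid $\mathcal E$.

This distance is $1$ for ellipsoids, $\sqrt d$ for the cube, and $d$ for the simplex.

### 1.1 Our results

We show that distance alone is enough.

**Theorem 1.2.** *Let $\mathcal X_d\subset\mathbb R^d$ be any sequence of convex bodies lying between origin-centered balls of radii $1/\mathrm{poly}(d)$ and $\mathrm{poly}(d)$. If $\mathrm{bm}(\mathcal X_d)\ge d^{\Omega(1)}$, then computing an $\epsilon$-performatively stable point on $\mathcal X_d$ is PPAD-hard under non-uniform reductions. This holds with a quadratic loss, an affine shift, and $\rho\le1+\epsilon\,\mathrm{poly}(d)$.*

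The domains need not be symmetric, smooth, or polyhedral. The result applies equally to affine variational inequalities at inverse-polynomial accuracy.

**Smaller distances.** Theorem 1.2 follows from a statement about all distances: a body at distance $D$ encodes Pure-Circuit instances with $D^c$ nodes (Theorem 3.1). If Pure-Circuit on $n$ nodes requires Boolean circuits of size $2^{n^{\Omega(1)}}$, then every tractable family of domains is within a polylogarithmic factor of an ellipsoid (Corollary 3.6).

**Limits of the hardness result.** For each $1\le k<d$, we give a body at distance between $k$ and $k+1$ on which the problem takes time $2^{O(k)}$, up to polynomial factors (Proposition 4.1). Under the same hypothesis, polynomial distance is therefore the right threshold for guaranteed PPAD-hardness, and polylogarithmic distance is the right threshold for excluding polynomial time. We also show that the non-uniformity cannot be removed by a black-box reduction (Proposition 4.2).

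### 1.2 Related work

Hardness of affine variational inequalities on the cube goes back to Rubinstein (2015) and Bernasconi et al. (2024). The closest result to ours is the $\ell_p$ dichotomy of Anagnostides, Panageas, and Yan (2026). Theorem 1.2 includes its hardness side, although only in non-uniform form. We know of no earlier hardness criterion for affine operators that applies to arbitrary convex bodies.

**Geometry and hardness.** Bhattiprolu, Lee, and Naor (2021) showed, under complexity assumptions, that a rapidly growing type-2 constant obstructs approximate quadratic maximization over a symmetric body. We share their use of Banach space theory to treat arbitrary domains. Our setting is a total search problem, so the reduction must also exclude every unintended equilibrium.

**Techniques.** Symmetrizing a norm through random blocks and concentration is an idea of Amir and Milman (1980). Pisier's (1983) theorem on $\ell_p$ subspaces suggests another route to Theorem 1.2 for centrally symmetric bodies. At distance $d^{o(1)}$, however, the exponent $p$ would have to tend to $2$. We work instead with a symmetric body whose shape we never identify. Our gates use smoothing and finite differences, as in neural network approximation (Leshno et al., 1993; Kidger and Lyons, 2020).

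## 2 Preliminaries

**Notation.** We write $\mathcal B_r$ for the origin-centered Euclidean ball of radius $r$. A convex body $\mathcal X\subset\mathbb R^d$, with $d\ge2$, is *$R$-bounded* if $\mathcal B_{1/R}\subseteq\mathcal X\subseteq\mathcal B_R$. For a convex body $K$, its support function is $h_K(v)=\max_{y\in K}\langle v,y\rangle$, and $\Pi_K$ is the Euclidean projection onto $K$. The vector $\mathbf 1_j$ has $j$ ones followed by zeros. Constants in $O(\cdot)$ are absolute.

We use the loss $\ell(x;z)=\frac12\|x-z\|_2^2$, and $\mathcal D(x)$ is a point mass at an affine function of $x$. The parameter $\rho$ is then the Lipschitz constant of that function.

**Definition 2.1.** A point $x\in\mathcal X$ is an *$\epsilon$-solution* of the variational inequality (VI) with operator $F$ if
$$\langle F(x),x'-x\rangle\ge-\epsilon\qquad\forall x'\in\mathcal X.$$
It is *$\epsilon$-performatively stable* if this holds for $F(x)=\mathbb E_{z\sim\mathcal D(x)}\nabla_x\ell(x;z)$.

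In Pure-Circuit, each of $n$ nodes is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to two rules.

- A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, then $w=1$. If either is $1$, then $w=0$.
- A PURIFY gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u\in\{0,1\}$, both outputs equal $u$.

**Theorem 2.2** (Deligkas et al., 2022). *Pure-Circuit is PPAD-complete.*

We need one result about normed spaces.

**Theorem 2.3** (Kwapień, 1972; Tomczak-Jaegermann, 1979). *There is an absolute $c_0>0$ with the following property. Let $K_0\subset\mathbb R^d$ be an origin-symmetric convex body. For either the norm with unit ball $K_0$ or its dual, there are vectors $v_1,\dots,v_d$ with*
$$\sum_i\|v_i\|^2=1,\qquad \mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|\ge c_0\sqrt{\mathrm{bm}(K_0)},$$
*where the $\varepsilon_i$ are independent uniform signs.*

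This combines Kwapień's bound $\mathrm{bm}(K_0)\le T_2(X)T_2(X^*)$ for the associated space $X$, the fact that $d$ vectors attain the type-2 constant $T_2$ up to an absolute factor, and Kahane's inequality.

## 3 Complexity on general convex domains

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c,C>0$ and two polynomial-time algorithms, an encoder and a decoder, with the following property. Every $R$-bounded convex body $\mathcal X\subset\mathbb R^d$ has an advice string of length $\mathrm{poly}(d,\log R)$ such that, given this string and a Pure-Circuit instance with at most $\mathrm{bm}(\mathcal X)^c$ nodes:*

1. *the encoder outputs rational $A,b$ with $\|A\|_2,\|b\|_2\le1$;*
2. *the decoder turns any $(dR)^{-C}$-solution of the VI on $\mathcal X$ with operator $Ax+b$ into a solution of the instance.*

The proof has three steps. We find a nearly symmetric body as a linear image of a section of $\mathcal X$. We use projection onto the symmetric body to simulate circuits. We then lift the simulation to $\mathcal X$.

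### 3.1 Extracting a symmetric body

**Definition 3.2.** Let $Q\subset\mathbb R^{3m}$ be a convex body invariant under coordinate permutations and sign changes. Let $r_Q(j)$ be the Euclidean length of its boundary point on the ray through $\mathbf 1_j$. We call $Q$ *$\gamma$-nonround* if
$$|\ln r_Q(2m)-\ln r_Q(m)|\ge\gamma.$$
An $R$-bounded body $\mathcal X$ *represents* $Q$ if there are a point $x_0$ with $x_0+\mathcal B_{1/(2R^3)}\subseteq\mathcal X$, a subspace $E$, and a linear map $U$ such that
$$(1-m^{-2})Q\ \subseteq\ P:=U\big((\mathcal X-x_0)\cap E\big)\ \subseteq\ (1+m^{-2})Q.\tag{1}$$

**Proposition 3.3.** *There is an absolute $m_0$ such that the following holds. If $\mathcal X$ is $R$-bounded and $m\ge m_0$ is a power of two with $m^{40}\le\mathrm{bm}(\mathcal X)$, then $\mathcal X$ represents a $\gamma$-nonround body in $\mathbb R^{3m}$, where $\gamma=1/(3\log_2d)$.*

If $\mathcal X$ is far from centrally symmetric, we show that it represents a cube. Otherwise, Theorem 2.3 gives a random walk whose norm grows faster than the square root of its length. Independent pieces of this walk provide the coordinates of $Q$. The proof is in Appendix A.

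### 3.2 Encoding circuits

**Proposition 3.4.** *There is an absolute $C_1$ such that the following holds whenever $0<\gamma\le1/3$ and $m\ge\gamma^{-C_1}$. Every $\gamma$-nonround body in $\mathbb R^{3m}$ has a dilate $Q\subseteq[-3m,3m]^{3m}$ with this property. Each Pure-Circuit instance with at most $m^{1/4}$ nodes yields an affine map $g$, with coefficients bounded by $m$, such that every $p\in\mathbb R^{3m}$ satisfying*
$$\|p-\Pi_Q(g(p))\|_2\le\frac2m\big(1+\|g(p)\|_2\big)\tag{2}$$
*yields a solution. The map and the decoding are explicit in terms of the instance and $\mathrm{poly}(m)$ numbers depending only on $Q$ and $\gamma$.*

By symmetry, $\Pi_Q$ applies one scalar function to all coordinates of its input. The difficulty is that this function depends on the entire input. We hold most coordinates at fixed values, which nearly freezes the function, and run the circuit on the few that remain. Nonroundness lets us freeze it in a nonlinear state.

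To exclude solutions far from the intended ones, the circuit reads only differences between coordinates whose inputs differ by a fixed amount. Such differences of $\Pi_Q$ are bounded for every input. The proof is in Appendix B.

### 3.3 Returning to the domain

A penalty on the distance from $E$ gives the last step, proved in Appendix C.

**Lemma 3.5.** *Suppose an $R$-bounded body $\mathcal X$ represents $Q\subseteq[-3m,3m]^{3m}$, where $m\ge2$. Take $U$ to vanish on $E^\perp$, and let $g$ be affine with coefficients bounded by $m$. Then $\|U\|_2\le(dR)^{O(1)}$. Moreover, for some $\Lambda\le(dR)^{O(1)}$ independent of $g$, every $m^{-2}$-solution $x$ of the VI with operator*
$$F(x)=U^\top(p-g(p))+\Lambda\,\Pi_{E^\perp}(x-x_0),\qquad p=U(x-x_0),\tag{3}$$
*gives a point $p$ satisfying (2).*

*Proof of Theorem 3.1.* Let $D=\mathrm{bm}(\mathcal X)$ and $\gamma=1/(3\log_2d)$. Let $m$ be the largest power of two with $m^{40}\le D$. Increase $C_1$ so that $3^{C_1}\ge m_0$.

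If $m<\gamma^{-C_1}$, then $D\le(3\log_2d)^{O(1)}$. For small enough $c$, the instance has at most $3\log_2d$ nodes, and the decoder solves it by enumeration in time $\mathrm{poly}(d)$.

Otherwise $m^{1/4}\ge D^{1/320}$, and we take $c\le1/320$. Apply Propositions 3.3 and 3.4, dilating $U$ together with $Q$. By Lemma 3.5, every $m^{-2}$-solution for (3) solves the instance. Note that (1) forces $3m\le d$.

The advice lists $x_0$, $U$, $\Pi_{E^\perp}$, $\Lambda$, and the numbers from Proposition 3.4. All are bounded by $(dR)^{O(1)}$. The coefficients of $F$ are polynomials in these numbers, of bounded degree and with $\mathrm{poly}(d)$ terms. The same is true of the affine functions of $x$ evaluated by the decoder, which tolerates error $0.01$ (Appendix B). Thus $O(\log(dR))$ bits per number suffice to decode and to change the VI gap by at most $m^{-2}/2$. Dividing the rounded operator by $(dR)^{O(1)}$ completes the proof. ∎

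*Proof of Theorem 1.2.* Given an instance with $n$ nodes, choose $d=\mathrm{poly}(n)$ with $\mathrm{bm}(\mathcal X_d)^c\ge n$. Take $A,b$ from Theorem 3.1 and set $\theta=\epsilon\lceil(dR)^C\rceil$. Let $\mathcal D(x)$ be the point mass at $x-\theta(Ax+b)$. Then $\rho\le1+\theta$, and the expected gradient is $\theta(Ax+b)$. Every $\epsilon$-performatively stable point is therefore a $(dR)^{-C}$-solution. ∎

**Corollary 3.6.** *Suppose that, for some $a>0$ and all large $n$, Pure-Circuit on $n$ nodes requires Boolean circuits of size $2^{n^a}$. If affine VIs on $\mathrm{poly}(d)$-bounded bodies $\mathcal X_d$ can be solved in time polynomial in the input length and $1/\epsilon$, then $\mathrm{bm}(\mathcal X_d)\le\mathrm{polylog}(d)$.*

*Proof.* Theorem 3.1 gives circuits of size $\mathrm{poly}(d)$ for $n=\lfloor\mathrm{bm}(\mathcal X_d)^c\rfloor$. Hence $n^a=O(\log d)$. ∎

## 4 Limits of the hardness result

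We now examine what could be improved in Theorem 3.1. The first example addresses its dependence on the distance.

**Proposition 4.1.** *For $1\le k<d$, let $\mathcal X$ be the product of the simplex $\{u\in\mathbb R^k:u_i\ge-1,\ \sum_iu_i\le1\}$ and the unit ball of $\mathbb R^{d-k}$. Then $k\le\mathrm{bm}(\mathcal X)\le k+1$. An $\epsilon$-solution of an affine VI on $\mathcal X$ can be found in time $2^{O(k)}$ times a polynomial in the input length and $\log(1/\epsilon)$. The algorithm also applies when $k=0$.*

The case $k=0$ is due to Anagnostides, Panageas, and Yan (2026). Taking $k=\lfloor\log_2d\rfloor$ gives polynomial time at logarithmic distance. Taking $k=d^{o(1)}$ gives time $2^{d^{o(1)}}$, which excludes PPAD-hardness under the hypothesis of Corollary 3.6.

The second example explains the advice.

**Proposition 4.2.** *Suppose a randomized polynomial-time algorithm solves Pure-Circuit on $n$ nodes with probability at least $2/3$, using a membership oracle for a body $\mathcal X\subset\mathbb R^d$ and an oracle for approximate solutions of affine VIs on $\mathcal X$, where $n\le d=d(n)\le\mathrm{poly}(n)$. Suppose it works for every $d$-bounded body with $\mathrm{bm}(\mathcal X)\ge d^{1/4}$ and every valid solution oracle. Then Pure-Circuit can be solved in randomized polynomial time.*

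Both proofs are in Appendix C.

**Remark 4.3** (Accuracy). The unit $\ell_1$ ball has distance $\sqrt d$. When $\|A\|_2,\|b\|_2\le1$, its VI gap is $4$-Lipschitz. By Maurey's sampling argument (see Barman, 2015), an exact solution lies within $\epsilon/4$ of an average of $\lceil16/\epsilon^2\rceil$ vertices. Enumeration takes time $d^{O(1/\epsilon^2)}$. Under the hypothesis of Corollary 3.6, the accuracy in Theorem 3.1 therefore cannot be relaxed to $(dR)^{-o(1)}$.

**Remark 4.4** (No converse). Small distance does not guarantee tractability. The $\ell_p$ ball in $\mathbb R^{3m}$ is $\gamma$-nonround for $\gamma=|1/2-1/p|\ln2$. Choose $p$ so that $\gamma=m^{-1/C_1}$. Proposition 3.4 and Lemma 3.5 then give non-uniform PPAD-hardness on bodies at distance $1+o(1)$.

## 5 Conclusion

Affine shifts make performative stability hard on every well-bounded domain that is polynomially far from an ellipsoid. Under a subexponential hardness hypothesis for PPAD, no smaller order of distance gives this guarantee. We have not optimized the exponent in Theorem 3.1, and Proposition 4.1 leaves room for encoding nearly $D$ nodes. It also remains open which nearly ellipsoidal domains are tractable.

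## A Symmetric bodies from general convex sets

We prove Proposition 3.3. Throughout, $k=3m$ and $m$ exceeds a sufficiently large absolute constant.

**Choosing a center.** Let $\Omega=\{v:h_{\mathcal X}(v)+h_{\mathcal X}(-v)=1\}$ be the compact set of functionals of width one. The continuous function
$$x\mapsto\min_{v\in\Omega}\big(h_{\mathcal X}(-v)+\langle v,x\rangle\big)$$
is positive exactly on the interior of $\mathcal X$. Let $x_c$ maximize it, let $\kappa$ be the maximum, and put $K=\mathcal X-x_c$. Evaluating at the origin gives $\kappa\ge1/(2R^2)$. For every $v$,
$$h_K(v)\ge\kappa\big(h_K(v)+h_K(-v)\big).$$
Consequently,
$$\mathcal B_{1/R^3}\subseteq K,\qquad -K\subseteq\kappa^{-1}K.\tag{4}$$

### A.1 The asymmetric case

Suppose $\kappa\le m^{-6}$. The convex hull of the compact set $\Omega_0=\{v\in\Omega:h_K(-v)=\kappa\}$ contains $0$. Otherwise, a small move of $x_c$ along a direction separating $0$ from $\Omega_0$ would increase the minimum.

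Hence there is a finitely supported random vector $\xi\in\Omega_0$ with mean zero. Each of its values maps $K$ onto $[-\kappa,1-\kappa]$. For fixed $y\in K$, the variable $\langle\xi,y\rangle$ has mean zero and is at least $-\kappa$, so $\mathbb E|\langle\xi,y\rangle|\le2\kappa$.

Draw independent copies $\xi_1,\dots,\xi_{2k}$. Choose $y_j\in K$, depending only on $\xi_j$, with $\langle\xi_j,y_j\rangle=1-\kappa$. The matrix $M_{ij}=\langle\xi_i,y_j\rangle$ satisfies
$$\mathbb E\sum_{i,j}|M_{ij}-I_{ij}|\le\lambda:=8k^2\kappa.$$
Fix an outcome for which the sum is at most $\lambda$. Since $\lambda\le1/2$, we have $\|M^{-1}-I\|_{\infty\to\infty}\le2\lambda$. The linear map $Ty=M^{-1}(\langle\xi_i,y\rangle)_{i\le2k}$ therefore satisfies
$$Ty_j=e_j,\qquad (Ty)_i\ge-3\lambda\quad\text{for all }y\in K\text{ and }i\le2k.$$

Set $y_0=\frac1{4k}\sum_jy_j$ and $x_0=x_c+y_0$. Since $y_0\in K/2$, we have $\mathcal X-x_0\supseteq K/2\supseteq\mathcal B_{1/(2R^3)}$. Define
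$$E=\{y:(Ty)_i+(Ty)_{k+i}=0\text{ for all }i\le k\},\qquad Uy=4k\,((Ty)_i)_{i\le k}.$$

For $a\in[-1,1]^k$, the point
$$y=\frac1{4k}\sum_{i\le k}\big((1+a_i)y_i+(1-a_i)y_{k+i}\big)$$
lies in $K$, with $y-y_0\in E$ and $U(y-y_0)=a$. So $P$ contains the cube.

Conversely, let $a=U(y-y_0)$ with $y\in K$ and $y-y_0\in E$. The coordinates of $Ty$ are $(1\pm a_i)/(4k)$, so $|a_i|\le1+12k\lambda=1+O(m^{-3})$. Thus (1) holds with $Q=[-1,1]^k$. This body is $\frac12\ln2$-nonround, and $\frac12\ln2\ge\gamma$.

### A.2 The nearly symmetric case

Suppose $\kappa>m^{-6}$. Take $x_0=x_c$ and $K_0=K\cap(-K)$. By (4), $K_0\subseteq K\subseteq m^6K_0$, so $\mathrm{bm}(K_0)\ge m^{34}$.

Theorem 2.3 supplies a norm $\|\cdot\|$ and vectors $v_i$. We discard any zero vectors. If the norm has unit ball $K_0$, let $\varphi(y)=\inf\{t>0:y\in tK\}$. If it is the dual norm, let $\varphi=m^{-6}h_K$. In both cases $\varphi$ is sublinear and
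$$m^{-6}\|y\|\le\varphi(y)\le\|y\|.\tag{5}$$

**A random walk.** Let $\xi=\pm v_i/\|v_i\|$, where $i$ is drawn with probability $\|v_i\|^2$ and the sign is uniform. Let $S_N$ be a sum of $N$ independent copies of $\xi$. Put
$$\Psi(N)=\mathbb E\varphi(S_N),\qquad\chi_j=2^{-j/2}\Psi(2^j).$$
The function $\Psi$ is subadditive and $\Psi(1)\le1$. Hence $\chi_0\le1$ and $\chi_{j+1}\le\sqrt2\chi_j$.

Let $j_0=\lceil2\log_2d\rceil\le1/\gamma$. We claim that $\chi_{j_0}\ge m^7$. For $N=2^{j_0}$, write $S_N=\sum_iZ_iv_i/\|v_i\|$, where $Z_i$ is the signed count of index $i$. If $\|v_i\|\ge1/d$, then
$$\mathbb EZ_i^2=N\|v_i\|^2\ge1,\qquad\mathbb EZ_i^4\le4(\mathbb EZ_i^2)^2.$$
Hölder's inequality gives $\mathbb E|Z_i|\ge\frac12\sqrt N\|v_i\|$. The remaining vectors have total norm at most $1$.

The law of $(Z_i)_i$ is invariant under sign changes. Also, $\mathbb E\|\sum_i\varepsilon_ia_iv_i\|$ is convex in $a$ and even in each $a_i$, hence nondecreasing in each $|a_i|$. Jensen's inequality now yields
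$$\mathbb E\|S_N\|\ge\tfrac12\sqrt N\,(c_0m^{17}-1).$$
Together with (5), this proves the claim.

**Choosing a scale.** Let $j_1$ be the least index such that $\chi_j\ge m^5$ for all $j_1\le j\le j_0$. Then $j_1\ge1$ and $\chi_{j_1}\le\sqrt2m^5$, so $\ln(\chi_{j_0}/\chi_{j_1})\ge1$. Some $j\in[j_1,j_0)$ therefore satisfies
$$\chi_j\ge m^5,\qquad\ln(\chi_{j+1}/\chi_j)\ge\gamma.\tag{6}$$
From now on, $N=2^j$. Since $\sqrt N\ge\chi_j$, the power of two $m$ divides $N$.

**Symmetrizing.** Let $u_1,\dots,u_k$ be independent copies of $S_{N/m}$. For $a\in\mathbb R^k$, define
$$\widehat\Phi(a)=\varphi\Big(\sum_ia_iu_i\Big),\qquad\Phi(a)=\mathbb E\widehat\Phi(a).$$
The function $\Phi$ is sublinear and invariant under permutations and sign changes. By Jensen's inequality, subadditivity, and (6),
$$\Phi(a)\ge\|a\|_\infty\Psi(N/m)\ge m^4\sqrt N\,\|a\|_\infty.$$
In particular, $\Phi$ is a norm.

The value $\widehat\Phi(a)$ depends on $3N$ independent steps, and replacing one changes it by at most $2\|a\|_\infty$. McDiarmid's inequality gives
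$$\Pr\big[|\widehat\Phi(a)-\Phi(a)|>m^{-3}\Phi(a)\big]\le2e^{-m^2/6}.$$
The unit sphere of $\Phi$ has an $m^{-3}$-net, in the norm $\Phi$, of size at most $(3m^3)^{3m}$. By a union bound, we can fix the $u_i$ so that $|\widehat\Phi-1|\le m^{-3}$ on this net.

If $\mu$ is the maximum of $\widehat\Phi$ on the sphere, sublinearity gives $|\widehat\Phi-1|\le m^{-3}(1+\mu)$ on the whole sphere. This implies $\mu\le2$, and hence
$$|\widehat\Phi-\Phi|\le3m^{-3}\Phi.\tag{7}$$

If $\varphi$ is the gauge of $K$, then (7) shows that the $u_i$ are linearly independent. Let $E$ be their span and set $Uu_i=e_i$. Then $P=\{\widehat\Phi\le1\}$. We take $Q=\{\Phi\le1\}$, for which $r_Q(l)=\sqrt l/\Phi(\mathbf 1_l)$.

If $\varphi=m^{-6}h_K$, take $E=\mathbb R^d$ and $Uy=m^{-6}(\langle u_i,y\rangle)_i$. Then $h_P=\widehat\Phi$, and we define $Q$ by $h_Q=\Phi$. Averaging over the symmetries that fix $\mathbf 1_l$ shows that $\langle\mathbf 1_l,\cdot\rangle$ is maximized on $Q$ at a multiple of $\mathbf 1_l$. Thus $r_Q(l)=\Phi(\mathbf 1_l)/\sqrt l$.

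In both cases (7) implies (1). Finally, $\Phi(\mathbf 1_m)=\Psi(N)$ and $\Phi(\mathbf 1_{2m})=\Psi(2N)$, so $Q$ is $\gamma$-nonround by (6). ∎

## B Circuits from symmetric bodies

### B.1 A threshold gate

A *$\delta$-activation* is an even, $(1/\delta)$-Lipschitz function $\psi:\mathbb R\to[-1,1]$ whose range on $[-2,2]$ is an interval $[\nu,\nu+\omega]$ with $\omega\ge\delta$.

A *network of size $H$* has a real input $s$ and a sequence of at most $H$ units. Each unit's input is an affine function of $s$ and the outputs of earlier units. The absolute values of its coefficients, including the constant term, sum to at most $H$. In a *run*, every unit outputs a number within $1/H$ of $\psi$ applied to its input. The *value* of the network is $\zeta=(o-\nu)/\omega$, where $o$ is the last unit's output.

**Lemma B.1.** *There is an absolute $C_0\ge1$ such that every $\delta$-activation with $\delta\le1/300$ has a network of size $H=\lceil\delta^{-C_0}\rceil$ with the following property. In every run with $|s|\le7/\delta$,*
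$$\zeta\in[-0.05,1.05],\qquad s\le-0.2\Rightarrow\zeta\le0.05,\qquad s\ge0.2\Rightarrow\zeta\ge0.95.$$

*Proof.* We first approximate $t^2$ on $[-4,4]$ to a given accuracy $\tau\in(0,1)$. Convolve $\psi$ with a fixed smooth, even, compactly supported probability density, rescaled to $[-\delta^2/4,\delta^2/4]$. The result $\tilde\psi$ is even, lies within $\delta/4$ of $\psi$, and has $|\tilde\psi'''|=O(\delta^{-6})$.

Its oscillation on $[-2,2]$ is at least $\delta/2$, and $\tilde\psi'(0)=0$. So $|\tilde\psi''(t_*)|\ge\delta/8$ for some $t_*\in[-2,2]$. Taylor's theorem gives, for $|t|\le4$,
$$\frac{\tilde\psi(t_*+\theta t)+\tilde\psi(t_*-\theta t)-2\tilde\psi(t_*)}{\theta^2\tilde\psi''(t_*)}=t^2+O(\theta\delta^{-7}).$$
Take $\theta$ to be a small constant times $\tau\delta^7$, making this error at most $\tau/2$.

Split the support of the density into $J$ equal intervals. This approximates $\tilde\psi$ within $1/J$ by a convex combination of $J$ translates of $\psi$. If each unit has error at most $1/J$, the quotient changes by at most $32/(J\theta^2\delta)$. This is at most $\tau/2$ for some $J=(\tau\delta)^{-O(1)}$.

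Next consider $f(t)=(3t-t^3)/2$. For $|t|\le2$, three approximate squarings compute $f(t)$ within $2\tau$, using
$$y=\frac{3-t^2}2,\qquad f(t)=\frac{(t+y)^2-(t-y)^2}4.$$
The map $f$ is odd, preserves $[-1,1]$, and is increasing there. Moreover, $f(t)\ge\frac{11}8t$ on $[0,\frac12]$ and $1-f(t)\le\frac34(1-t)$ on $[\frac12,1]$. Thus $I=O(\log(1/\delta))$ iterations send $[\delta/35,1]$ into $[1-\delta^2/400,1]$.

Apply $I$ approximate iterations to $\delta s/7$, with $\tau=5^{-I}\delta^2/400$. Since $f$ is $4.5$-Lipschitz on $[-2,2]$, the error after $i$ iterations is at most $5^i\tau$, by induction. The result $\hat f$ is therefore within $\delta^2/400$ of the exact iterate.

Choose $t_0,t_1\in[-2,2]$ with $\psi(t_0)=\nu$ and $\psi(t_1)=\nu+\omega$. Give the last unit the input $t_0+(t_1-t_0)(1+\hat f)/2$. This is always within $\delta^2/100$ of $[-2,2]$. It is within $\delta^2/100$ of $t_0$ if $s\le-0.2$, and of $t_1$ if $s\ge0.2$. With unit error at most $\delta/100$, the resulting error in $\zeta$ is at most $0.02$.

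Each unit reads only $s$ and at most three approximate squares. Since $\tau=\delta^{O(1)}$, the number of units, the coefficient sums, and the reciprocal error tolerance are all $\delta^{-O(1)}$. ∎

### B.2 Proof of Proposition 3.4

Set $\delta=\gamma/100$ and take $H$ from Lemma B.1. It depends only on $\gamma$, and $H\ge1/\delta\ge300$. Choose $C_1$ so that $m\ge H^{56}$.

The projection $\Pi_Q$ is nonexpansive and commutes with signed permutations. Compare an input $a$ with its image under a signed transposition or a sign change. For $q=\Pi_Q(a)$, this gives
$$|q_i-q_j|\le|a_i-a_j|,\qquad|q_i+q_j|\le|a_i+a_j|\qquad\text{for all }i,j.\tag{8}$$
In particular, equal coordinates have equal images, and zero coordinates have image zero.

**Finding a nonlinearity.** Divide the coordinates into three blocks of size $m$. Let $[s,t]$ denote, in this step and the next, the vector with constant values $s,t,0$ on these blocks. Let $\varrho$ be the radial function of the planar body $Q_2=\{(s,t):[s,t]\in Q\}$. Nonroundness says that $|\ln\varrho(\pi/4)-\ln\varrho(0)|\ge\gamma$.

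Since $\ln\varrho$ is Lipschitz, there is a point of differentiability with $|\varrho'/\varrho|\ge\gamma$. At the corresponding boundary point, the angle between the radius and the outer normal has tangent $|\varrho'/\varrho|$. Its sine is therefore at least $\gamma/\sqrt2$.

Dilate $Q$ so that this point $(\alpha_1,\alpha_2)$ has length one. Add the unit outer normal to obtain $(\beta_1,\beta_2)\in[-2,2]^2$. By (8), the projection of $[\beta_1,\beta_2]$ onto $Q$ stays in the plane of such block vectors. Hence
$$\Pi_Q([\beta_1,\beta_2])=[\alpha_1,\alpha_2],\qquad|\beta_1\alpha_2-\beta_2\alpha_1|\ge\gamma/\sqrt2.\tag{9}$$
We also have $Q\subseteq[-3m,3m]^{3m}$. Otherwise, by symmetry, $Q$ would contain the $\ell_1$ ball of radius $3m$, and the boundary point in (9) would be interior.

**Freezing the activation.** Let $G$ be the grid of multiples of $H^{-3}$ with absolute value at most $H^3$. Obtain $w$ from $[\beta_1,\beta_2]$ by writing each grid value into $\lceil\sqrt m\rceil$ coordinates of the third block. This uses at most $6H^6\sqrt m\le m/2$ coordinates, and moves the vector by at most $3H^6m^{1/4}$.

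By (8), the assignment $\pm w_i\mapsto\pm\Pi_Q(w)_i$ is well defined and $1$-Lipschitz. Extend it to an odd $1$-Lipschitz function $\sigma$ on $\mathbb R$, by linear interpolation and constant tails.

Both $\Pi_Q(w)$ and the projection in (9) are constant on each of the first two blocks. Nonexpansiveness gives $|\sigma(\beta_i)-\alpha_i|\le3H^6m^{-1/4}\le3H^{-8}$. Therefore
$$|\beta_1\sigma(\beta_2)-\beta_2\sigma(\beta_1)|\ge\gamma/2.\tag{10}$$

Define
$$\psi(t)=\frac{\sigma(t+\delta)-\sigma(t-\delta)}{2\delta}.$$
This function is even, bounded by $1$, and $(1/\delta)$-Lipschitz. It is the derivative of $\frac1{2\delta}\int_{t-\delta}^{t+\delta}\sigma$, which vanishes at $0$ and is within $\delta$ of $\sigma(t)$. If $\omega$ is the oscillation of $\psi$ on $|t|\le2$, then $|\sigma(t)-\psi(0)t|\le\delta+2\omega$ there. By (10), $50\delta\le4(\delta+2\omega)$. So $\psi$ is a $\delta$-activation, and we fix its network from Lemma B.1.

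The advice consists of $w$, $\delta$, and the coefficients of this network. None of it depends on the instance.

**The affine map.** Give each node $v$ a copy of the network. Assign each unit two unused coordinates $i^+,i^-$ of the third block, and call these coordinates *active*. There are at most $2Hm^{1/4}\le m/2$ of them. Given $p$, declare the unit's output to be
$$o=\frac{p_{i^+}-p_{i^-}}{2\delta}.$$
The value $\zeta_v$ of each network is then affine in $p$. Define the network inputs as follows.

- For a NOR gate with inputs $u,u'$ and output $v$, set $s_v=0.5-\zeta_u-\zeta_{u'}$.
- For a PURIFY gate with input $u$ and outputs $v,v'$, set $s_v=\zeta_u-0.3$ and $s_{v'}=\zeta_u-0.7$.

Each unit's input $t$ is now affine in $p$. Set $g(p)_{i^\pm}=t\pm\delta$, and set $g(p)_i=w_i$ on inactive coordinates. All coefficients of $g$ are at most $H^3\le m$ in absolute value.

**Confining the solutions.** Suppose $p$ satisfies (2). Write
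$$a=g(p),\qquad q=\Pi_Q(a),\qquad e=\|p-q\|_2,\qquad\Theta=1+e/\delta.$$
For every unit, $a_{i^+}-a_{i^-}=2\delta$. By (8), its output has $|o|\le\Theta$. It follows that $|\zeta_v|\le2\Theta/\delta$ and $|s_v|\le5\Theta/\delta$. Every active coordinate thus has $|a_i|\le6H^2\Theta$.

All coordinates of $a$ are consequently bounded by $H^3\Theta$. Substituting in (2) gives
$$e\le4H^3m^{-1/2}\Theta\le4H^{-25}(1+He).$$
Hence $e\le H^{-3}$ and $\Theta\le1.4$. In particular,
$$|s_v|\le7/\delta\quad\text{for all }v,\qquad\|a\|_\infty\le H^3.$$

**Verifying the units.** The vectors $a$ and $w$ differ only on active coordinates, where $w$ is zero. So $\|a-w\|_2\le H^4m^{1/8}$.

Fix $t\in G$. Both $q$ and $\Pi_Q(w)$ are constant on the $\lceil\sqrt m\rceil$ coordinates holding $t$. For any such coordinate $j$, nonexpansiveness gives
$$|q_j-\sigma(t)|\le H^4m^{-1/8}\le H^{-3}.$$
For an active coordinate $i$, choose $t\in G$ within $H^{-3}$ of $a_i$. By (8),
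$$|p_i-\sigma(a_i)|\le e+|q_i-q_j|+|q_j-\sigma(t)|+|\sigma(t)-\sigma(a_i)|\le4H^{-3}.$$
Each unit therefore computes $\psi$ with error at most $4H^{-3}/\delta\le1/H$. Lemma B.1 applies at every node.

**Decoding.** Compute $\zeta_v$ within $0.01$. Assign $0$ if the result is at most $0.075$, assign $1$ if it is at least $0.925$, and assign $\bot$ otherwise. Then $s_v\le-0.2$ forces the value $0$, and $s_v\ge0.2$ forces $1$. In the other direction, a node assigned $0$ has $\zeta_v\le0.1$, and a node assigned $1$ has $\zeta_v\ge0.9$.

At a NOR gate, two inputs equal to $0$ give $s_v\ge0.3$, and one input equal to $1$ gives $s_v\le-0.35$. At a PURIFY gate, input $0$ gives $s_v,s_{v'}\le-0.2$, and input $1$ gives $s_v,s_{v'}\ge0.2$. For any input, either $\zeta_u\ge0.5$ and $s_v\ge0.2$, or $\zeta_u<0.5$ and $s_{v'}\le-0.2$. All gates are satisfied. ∎

## C Further omitted proofs

*Proof of Lemma 3.5.* Put $r=1/(2R^3)$ and $\eta=m^{-2}$. Since $U(\mathcal B_r\cap E)\subseteq P\subseteq2Q$, we have $\|U\|_2\le2(3m)^{3/2}/r$. Hence $|\langle p-g(p),p\rangle|\le Z$ for all $x\in\mathcal X$, for some $Z=(dR)^{O(1)}$ independent of $g$. Set $\Lambda=(Z+1)/(\eta r)^2$.

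Let $x$ be an $\eta$-solution. Write $y=x-x_0$, $y^\perp=\Pi_{E^\perp}y$, and $a=g(p)$. Testing the VI against points of $\mathcal X\cap(x_0+E)$ gives
$$\langle p-a,p'-p\rangle\ge\Lambda\|y^\perp\|_2^2-\eta\qquad\forall p'\in P.\tag{11}$$
Taking $p'=0$ shows that $\|y^\perp\|_2\le\eta r$. Hence $y-y^\perp\in(1+\eta)(\mathcal X-x_0)$, and $p\in(1+\eta)P\subseteq(1+\eta)^2Q$.

Let $q=\Pi_Q(a)$ and $t=1-2\eta\ge1/2$. Then $tp\in Q$ and $tq\in P$. By (11) and the optimality condition for $q$,
$$\langle p-a,tq-p\rangle\ge-\eta,\qquad\langle q-a,tp-q\rangle\ge0.$$
Add these inequalities and use $\langle a,v\rangle-\|v\|_2^2\le\|a\|_2^2/4$ for $v=p,q$:
$$t\|p-q\|_2^2\le\eta+(1-t)\big(\langle a,p+q\rangle-\|p\|_2^2-\|q\|_2^2\big)\le\eta(1+\|a\|_2^2).$$
This implies (2). ∎

*Proof of Proposition 4.1.* After a linear change of its coordinates, the simplex is regular with inradius $1$ and circumradius $k$. So $\mathrm{bm}(\mathcal X)\le k+1$. Conversely, $\mathcal E\subseteq\mathcal X-x\subseteq D\mathcal E$ implies $-(\mathcal X-x)\subseteq D(\mathcal X-x)$. Some barycentric coordinate of the simplex component of $x$ is at most $1/(k+1)$. That coordinate ranges over $[0,1]$ on $\mathcal X$, which forces $D\ge k$.

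The algorithm enumerates faces and solves a secular equation, as in Forsythe and Golub (1965). Write $x=(u,v)$ and split $F(x)=Ax+b$ accordingly. Parametrize the affine hull of each of the fewer than $2^{k+1}$ faces of the simplex as $u=u_0+Mt$, with $M$ of full column rank.

An exact solution exists by Brouwer's theorem. If $u$ lies in the relative interior of a face, the solution satisfies
$$M^\top F_u(x)=0,\qquad F_v(x)+\lambda v=0,\qquad\lambda(1-\|v\|_2)=0$$
for some $\lambda\ge0$. We remove degeneracies by two perturbations, small enough to change the gap by at most $\epsilon/2$ in total.

First replace $A$ by $A+\theta I$, so that $M^\top A_{uu}M$ is invertible for every face of positive dimension. At most $k2^{k+1}$ values of $\theta$ fail, so a suitable small rational value can be found by trial. Eliminating $t$ leaves
$$(\tilde A+\lambda I)v=-\tilde b,$$
where $\tilde A$ and $\tilde b-b_v$ do not depend on $b_v$.

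Next add $\theta'(j,j^2,\dots,j^{d-k})$ to $b_v$, trying every $j\in\{0,\dots,d^22^{k+1}\}$ with one sufficiently small $\theta'>0$. A proper affine subspace contains at most $d$ of these points. Each face has at most $d$ real values of $\lambda$ at which $\tilde A+\lambda I$ is singular. For some $j$, therefore, $\tilde b$ lies outside the range of every such singular matrix, for every face.

For this $j$, an exact solution has $v=-(\tilde A+\lambda I)^{-1}\tilde b$, where $\lambda$ is zero or a real root of the monic polynomial
$$\det(\tilde A+\lambda I)^2-\|\operatorname{adj}(\tilde A+\lambda I)\tilde b\|_2^2.$$
There are $2^{O(k)}\mathrm{poly}(d)$ candidates in all, and all coefficients have polynomial bit length. Approximate each candidate by univariate root isolation, shrink it slightly toward the origin, and test membership and the original VI gap. The gap is explicit, being a maximum over the simplex vertices plus a Euclidean norm and a quadratic term. The candidate coming from an exact perturbed solution passes both tests. ∎

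*Proof of Proposition 4.2.* We hide the domain by a random rotation, a standard device in oracle lower bounds (see Brieden et al., 2001). For a Haar-random orthogonal matrix $O$, let
$$\mathcal X_O=\mathcal B_1\cap O[-d^{-1/4},d^{-1/4}]^d.$$
This body is $d$-bounded. To bound its distance, take $O=I$. By central symmetry, we may assume $\mathcal E\subseteq\mathcal X_I\subseteq D\mathcal E$. Let $|\cdot|$ be the norm with unit ball $\mathcal E$. The points $d^{-1/4}e_i$ lie on the boundary of $\mathcal X_I$, so $|e_i|\ge d^{1/4}$. Every sign vector divided by $\sqrt d$ lies in $\mathcal X_I$. Averaging over signs gives $D^2\ge\frac1d\sum_i|e_i|^2\ge\sqrt d$.

Run the assumed algorithm as if the domain were $\mathcal B_1$, answering its VI queries by Proposition 4.1 with $k=0$. This takes polynomial time and is independent of $O$. A fixed point of $\mathcal B_1$ lies outside $\mathcal X_O$ with probability at most $2de^{-\sqrt d/2}$. With probability $1-o(1)$, all returned solutions and all queried points of $\mathcal B_1$ thus lie in $\mathcal X_O$.

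An approximate solution on $\mathcal B_1$ that lies in $\mathcal X_O$ is also one on $\mathcal X_O$. Consider the valid oracle for $\mathcal X_O$ that returns the ball's answer whenever it is feasible, and an arbitrary valid answer otherwise. Our simulation agrees with the run using this oracle with probability $1-o(1)$. It therefore solves the instance with probability at least $2/3-o(1)$. Solutions can be checked, so repetition completes the proof. ∎
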